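# Strong Approximation of Clustered Peaks Over a Threshold: a Szegő Law for the Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peaks over a threshold of a time series are often analysed as an independent generalised Pareto sample, although they occur in clusters. We determine how far their joint law is from this model. Consider a regenerative sequence with smooth clusters and $k$ expected exceedances. The log-likelihood ratio between its ordered excesses and the independent model is, up to smaller terms, a marginal Kullback–Leibler term plus $\sigma\ln k$. The constant $\sigma$ is a Szegő-type integral of the tail process, and it is positive exactly when extremes cluster. Hence every event of probability at most $k^{-\sigma-\varepsilon}$ in the independent model is negligible for the dependent data, and the exponent is sharp. The expansion holds for every intermediate threshold and every tail index. We verify the dependence assumptions for the logistic Markov chain and the squared ARCH(1) process.

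## 1 Introduction

The peaks over threshold (POT) method treats the excesses over a high level as a sample from the generalised Pareto (GP) distribution $H_\gamma$ (Balkema and de Haan, 1974; Pickands, 1975). Weak convergence justifies this for one excess at a time. To carry a statistical result from the GP model to the data, one has to compare the laws of the whole samples, and this requires a strong distance.

For independent observations the comparison is well developed (Falk et al., 2010, Ch. 2). Raoult and Worms (2003) found the uniform rate, which is the second-order rate function $|A|$. Padoan and Rizzelli (2023) obtained the same rate in Hellinger distance, and the rate $A^2$ for the Kullback–Leibler divergence. Such bounds tensorise. A sample of $k$ excesses is therefore contiguous to a GP sample when $kA^2$ is bounded, and consistency and rates need only be proved in the limit model. Bobbia and Stoev (2026) give a recent application of this type of argument.

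Environmental and financial extremes, however, come in clusters. Many analyses nevertheless keep all the exceedances and use the independence likelihood (Fawcett and Walshaw, 2007). The supporting theory rests on weak convergence of tail empirical processes and is developed separately for each class of procedures (Drees, 2003; Kulik and Soulier, 2020; Carl et al., 2025). Point process approximations have a cluster process as their target (Rootzén, 1988; Barbour et al., 2002; Resnick and Zeber, 2013). To our knowledge, the joint law of a growing number of clustered excesses has not been compared with the independent GP model that is actually fitted.

This article makes that comparison. Marginal POT procedures use the values of the excesses and ignore their times, so the relevant object is the set of values. A fixed fraction of these values depends strongly on the others, and one might expect a log-likelihood ratio of order $k$. We prove that the contribution of dependence is only
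$$
\sigma\ln k,\qquad \sigma=\frac1{4\pi}\int_{\mathbb R}\{S(\omega)-1-\ln S(\omega)\}\,d\omega ,
$$
where $S$ is a spectral density built from the tail process. Contiguity thus fails whenever extremes cluster, but only by the factor $k^{\sigma+o(1)}$. This gives a sharp principle for transferring results from the independent GP model to time series, without declustering and without any regularity of the statistic involved.

That erasing labels can hide dependence is known for broken samples (Bai and Hsing, 2005; Jiao et al., 2025) and for permutation mixtures (Han and Niles-Weed, 2024). Those works bound a $\chi^2$ divergence. Here the divergence is unbounded, we need its exact growth, and clusters have unbounded size. We instead read the exceedances from the largest downwards and show that their conditional intensity is asymptotically a linear statistic. This step resembles the Boltzmann–Gibbs principle for particle systems (Kipnis and Landim, 1999). Our proof of it uses the Fock space identity of Last and Penrose (2011). The constant then comes from the classical Wiener–Hopf calculation behind continuous Szegő theorems (Kac, 1954; Krein, 1958).

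Section 2 sets out the framework. Section 3 states the results and gives examples. Section 4 contains the proofs.

## 2 Background

Let $(X_i)_{i\in\mathbb Z}$ be stationary, with continuous marginal distribution $F$ and upper end-point $x^*$. Put $U(v)=F^{\leftarrow}(1-1/v)$. The GP distribution is $H_\gamma(x)=1-(1+\gamma x)^{-1/\gamma}$, with density $h_\gamma$. When we compare with it, we use the second-order condition of Raoult and Worms (2003) and Padoan and Rizzelli (2023).

**Condition 2.1.** Near $x^*$, $F$ is twice differentiable and $F'>0$. The function $A(v)=vU''(v)/U'(v)+1-\gamma$ tends to zero and is eventually of constant sign, and $|A|$ is regularly varying with index $\rho\le0$.

Under this condition we use the scale
$$
s(t)=\begin{cases}(1-F(t))/F'(t),&\gamma\ge0,\\ -\gamma(x^*-t),&\gamma<0,\end{cases}
$$
and write $l_t$ for the density of $(X_0-t)/s(t)$ given $X_0>t$. For $\gamma<0$ this choice gives $l_t$ and $h_\gamma$ the same support, so no recentring is needed. Their Kullback–Leibler divergence is $\mathscr K(l_t;h_\gamma)=\int l_t\ln(l_t/h_\gamma)$. When Condition 2.1 is not assumed, $s(t)$ is any positive number.

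Let $t=t_n$ be thresholds, and put $v=1/(1-F(t))$ and $k=n/v$. We assume throughout that $k\to\infty$ and $k/n\to0$. The POT data are the set
$$
\mathcal Y_n=\{(X_i-t)/s(t):\ 1\le i\le n,\ X_i>t\}.
$$
We compare three laws:

- $P_n$ is the law of $\mathcal Y_n$.
- $\Pi_n$ is the law of the Poisson process with the same mean measure as $\mathcal Y_n$.
- $Q_n$ is the law of a Poisson($k$) number of independent points with distribution $H_\gamma$. This is the standard POT model.

Recall that $P_n$ is contiguous to $Q_n$ if $Q_n(B_n)\to0$ implies $P_n(B_n)\to0$.

We describe dependence on the exponential scale $Z_i=-\ln(1-F(X_i))$. The sequence is *regenerative* if there is a random partition of $\mathbb Z$ into finite intervals, called cycles, with two properties. The partition is stationary jointly with $(Z_i)$. The pieces of path on the cycles after the cycle $\mathcal I$ containing $0$ are i.i.d. and independent of everything up to the end of $\mathcal I$. We call one such piece a typical cycle and denote its length by $\tau$.

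Let $\mathcal L_x$ be the conditional law of the set $\eta=\{Z_i:i\in\mathcal I,\ i\neq0\}$ given $Z_0=x$. Let $\xi_x$ be distributed as $\eta-x$ under $\mathcal L_x$. Thus $\xi_x$ is the rest of the cluster, seen from a peak of height $x$.

## 3 Strong results for dependent POT

Section 3.1 gives the main theorem, Section 3.2 its statistical consequences, and Section 3.3 explicit formulae for Markov chains.

### 3.1 Growth of the likelihood ratio

**Condition 3.1.** The sequence $(Z_i)$ is regenerative and $\mathbb E\tau^2<\infty$. Given its length, a typical cycle has a Lebesgue density. For some version of $(\mathcal L_x)$ and some $x_0,\delta,C>0$:

(a) there is a random set $\xi\subset\mathbb R$ such that, for every $R$, the law of $\xi_x\cap(-R,\infty)$ converges in total variation to that of $\xi\cap(-R,\infty)$ as $x\to\infty$;

(b) $\mathbb E\big(\sum_{z\in\xi_x}e^{z/4}\big)^3\le C$ for $x\ge x_0$;

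(c) $\mathcal L_x\ll\mathcal L_y$ and $\int(d\mathcal L_x/d\mathcal L_y)^5\,d\mathcal L_y\le C$ whenever $x,y\ge x_0$ and $|x-y|\le\delta$.

The set $\xi$ plays the role of the spectral tail process of Basrak and Segers (2009), on a logarithmic scale and without time labels. We say that *extremes cluster* if $\mathbb P(\xi\ne\emptyset)>0$. No rate is required in (a). Part (b) limits the size of a cluster, and (c) says that the rest of a cluster does not determine the height of a peak too precisely.

Define the *cluster spectrum* and its associated constant by
$$
S(\omega)=1+\mathbb E\sum_{z\in\xi}e^{(1/2+\mathrm i\omega)z},\qquad
\sigma=\frac1{4\pi}\int_{\mathbb R}\{S(\omega)-1-\ln S(\omega)\}\,d\omega .\tag{3.1}
$$

**Theorem 3.2.** *Assume Condition 3.1. Then $S$ is real and bounded away from zero, and $\sigma$ is finite. Moreover, $\sigma>0$ if and only if extremes cluster.*

*(a) Under $P_n$,*
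$$
\ln\frac{dP_n}{d\Pi_n}=\sigma\ln k+o_{\mathbb P}(\ln k).
$$

*(b) If Condition 2.1 also holds, with any $\gamma\in\mathbb R$ and $\rho\le0$, then $\mathscr K(l_t;h_\gamma)=O(A(v)^2)$ and, under $P_n$,*
$$
\ln\frac{dP_n}{dQ_n}=k\,\mathscr K(l_t;h_\gamma)+\sigma\ln k+o_{\mathbb P}(\ln k)+O_{\mathbb P}\big(\sqrt k\,|A(v)|\big).
$$

The first term in (b) is the one present for independent data. The second depends only on the copula of the sequence, and only through the pair intensity of its clusters. The constant $\sigma$ is the relative entropy per unit length of a Gaussian noise with spectrum $S$ with respect to white noise. The factor $\ln k$ is the length of the range that the exceedances occupy on the exponential scale.

Some smoothness is necessary. In a max-autoregressive sequence $X_i=\max(\beta X_{i-1},\varepsilon_i)$ with Fréchet innovations, two exceedances have ratio exactly $\beta$ with probability tending to one. This event is null under $\Pi_n$. Heavy-tailed linear processes also have rigid limiting clusters, and the theorem does not cover them.

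### 3.2 Transfer from the independent model

**Corollary 3.3.** *Assume Conditions 2.1 and 3.1 and $kA(v)^2=o(\ln k)$. Let $\varepsilon>0$.*

*(a) If $Q_n(B_n)=O(k^{-\sigma-\varepsilon})$, then $P_n(B_n)\to0$.*

*(b) There are events $B_n$ with $Q_n(B_n)\le k^{-\sigma+\varepsilon}$ and $P_n(B_n)\to1$.*

Part (a) is remote contiguity in the sense of Kleijn (2021), and (b) shows that its exponent is exact. When extremes cluster, (b) also shows that the variational distance between $P_n$ and $Q_n$ tends to one. Clustering can then be detected from the ordered excesses alone, and $\sigma$ is the best exponent for the level of a test with power tending to one.

The transfer also holds when the threshold is an order statistic.

**Corollary 3.4.** *Assume Conditions 2.1 and 3.1. Let $k$ be an intermediate sequence of integers with $kA(n/k)^2=o(\ln k)$. Put $t'=U(n/(2k))$ and $\hat s=s(t')+\gamma(X_{n-k:n}-t')$. Suppose that an ordered i.i.d. sample of size $k$ from $H_\gamma$ lies in $B_n\subset\mathbb R^k$ with probability $O(k^{-\sigma-\varepsilon})$, for some $\varepsilon>0$. Then*
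$$
\mathbb P\Big\{\big((X_{n-k+j:n}-X_{n-k:n})/\hat s\big)_{j=1}^k\in B_n\Big\}\to0 .
$$

For example, let $\hat\gamma$ be any scale-invariant function of the ordered excesses. Suppose that for exact GP samples $\mathbb P(|\hat\gamma-\gamma|>r)\le Ce^{-kr^2/C}$ for all small $r$. Then $\hat\gamma-\gamma=O_{\mathbb P}(\sqrt{\ln k/k})$ for every time series covered by the corollary. The same reasoning applies to other statements with polynomially small failure probability, such as existence of a likelihood maximiser or contraction of a posterior.

The logarithm comes from the number of scales present in the data. It disappears if a small fixed fraction of the excesses is censored.

**Proposition 3.5.** *Assume Conditions 2.1 and 3.1 and $kA(v)^2=O(1)$. Fix $y_0>0$ with $H_\gamma(y_0)<1$. Retain the points of $\mathcal Y_n$ below $y_0$ and the number of points above $y_0$. The law of these data under $P_n$ is contiguous to their law under $Q_n$.*

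### 3.3 Markov chains

Let $(Z_i)$ be a stationary Markov chain such that $(Z_0,Z_1)$ has density $e^{-x-y}q(x,y)$. Its forward and backward transition densities are $p(x,y)=e^{-y}q(x,y)$ and $p^*(x,y)=e^{-y}q(y,x)$.

**Proposition 3.6.** *Suppose that the chain is geometrically ergodic and that $q$ is positive and continuous on $(0,\infty)^2$. Suppose also that, for some $x_0,\delta,C>0$:*

*(i) $q(x,y)\le Ce^{\min(x,y)}$ when $\max(x,y)\ge x_0$;*

*(ii) $p(x,x+z)\to\varphi(z)$ as $x\to\infty$, for every $z$;*

*(iii) $\int p(x,y)^5p(x',y)^{-4}dy\le C$ when $x,x'\ge x_0$ and $|x-x'|\le\delta$, and likewise for $p^*$.*

*Then Condition 3.1 holds, and*
$$
S(\omega)=\frac{1-|\mu(\omega)|^2}{|1-\mu(\omega)|^2},\qquad \mu(\omega)=\int e^{(1/2+\mathrm i\omega)z}\varphi(z)\,dz .
$$

**Example 3.7.** In the logistic chain (Smith et al., 1997), consecutive values have copula $\exp[-\{(-\ln u_1)^{1/\alpha}+(-\ln u_2)^{1/\alpha}\}^\alpha]$, with $0<\alpha<1$. Proposition 3.6 applies for any continuous $F$, with
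$$
\mu(\omega)=\frac{|\Gamma(1-\alpha/2+\mathrm i\alpha\omega)|^2}{\Gamma(1-\alpha)} .
$$

**Example 3.8.** The squared ARCH(1) process is $X_i=(\beta_0+\beta_1X_{i-1})\varepsilon_i^2$, with $\beta_0>0$, $0<\beta_1<1$ and independent standard normal $\varepsilon_i$. Let $\nu>0$ solve $\mathbb E(\beta_1\varepsilon_0^2)^\nu=1$. Proposition 3.6 applies, with
$$
\mu(\omega)=\pi^{-1/2}(2\beta_1)^{\nu/2+\mathrm i\nu\omega}\,\Gamma\big((1+\nu)/2+\mathrm i\nu\omega\big).
$$

## 4 Proofs

### 4.1 Additional notation

The constant $C$ may change from line to line. For $\zeta\subset\mathbb R$, put $\zeta_+=\zeta\cap(0,\infty)$ and $\zeta^{(x)}=(\zeta-x)_+$. Let $\mathcal C$ be the space of nonempty finite subsets of $(0,\infty)$. For a function $g$ on $(0,\infty)$, put $g^\oplus(c)=\sum_{y\in c}g(y)$.

Let $\Lambda$ be the law of the set of values of a typical cycle, divided by $\mathbb E\tau$. The cycle formula for stationary regenerative sequences gives, for $\Psi\ge0$,
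$$
\int\sum_{x\in\zeta}\Psi(x,\zeta\setminus\{x\})\,\Lambda(d\zeta)=\int_0^\infty e^{-x}\int\Psi(x,\eta)\,\mathcal L_x(d\eta)\,dx .\tag{4.1}
$$
For $B\subset\mathcal C$, define
$$
\Lambda_x(B)=e^x\Lambda(\zeta^{(x)}\in B),\qquad \Xi_x(B)=\mathbb P((\xi_x)_+\in B).
$$
By (4.1),
$$
\int\sum_{y\in c}\Psi(y,c)\,\Lambda_x(dc)=\int_0^\infty e^{-y}\,\mathbb E\Psi\big(y,\{y\}\cup(y+\xi_{x+y})_+\big)\,dy .\tag{4.2}
$$

Take $\Psi=\mathbf 1_B(c)/|c|$ in (4.2). Condition 3.1(a) then shows that $\Lambda_x$ converges in total variation to a measure $\Lambda_\infty$, and all these measures have mass in $(0,1]$. Formula (4.2) extends to $x=\infty$, with $\xi_\infty=\xi$: pass to the limit for bounded $\Psi$ vanishing for large $|c|$, and then use monotone convergence. Also $\Xi_x\to\Xi_\infty$ in total variation.

On the sets with $r$ points, each $\Lambda_x$ has a Lebesgue density, and hence so does $\Lambda_\infty$. We write $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ for the inner product and norm of $L^2(\Lambda_x)$, omitting the index when $x=\infty$.

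### 4.2 Auxiliary results

Condition 3.1 is assumed in Lemmas 4.1–4.4. The first two lemmas concern a single cluster. The third is the main step. The fourth replaces the time series by a Poisson cluster process, and Lemma 4.5 treats the marginal law.

**Lemma 4.1.** *(a) For all large $x\le\infty$, $\Xi_x$ has a density $w_x$ with respect to $\Lambda_x$, and*
$$
\int w_x^{5/2}\,d\Lambda_x+\int\Big(\sum_{y\in c}e^{y/4}\Big)^3\Lambda_x(dc)\le C .
$$
*(b) The variable $\Sigma=\sum_{z\in\xi}e^{z/2}$ is integrable, and $\mathbb P(\Sigma\le a)>0$ for every $a>0$. The density of $\Lambda_\infty$ on singletons is bounded away from zero on bounded intervals.*

*Proof.* (a) By (4.2) and Condition 3.1(b), the second integral is at most $C\int_0^\infty e^{-y/4}dy$.

Let $x$ be finite and $\ell_y=d\mathcal L_x/d\mathcal L_y$. For $y\in(x-\delta,x)$,
$$
\Xi_x(B)=\int\mathbf 1(\eta^{(x)}\in B)\,\ell_y(\eta)\,\mathcal L_y(d\eta).
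$$
Average over $y$ with weight $e^{x-y}/(e^\delta-1)$ and apply (4.1). This gives
$$
\Xi_x(B)=\frac{e^x}{e^\delta-1}\int\mathbf 1(\zeta^{(x)}\in B)\,W(\zeta)\,\Lambda(d\zeta),\qquad W(\zeta)=\sum_{y\in\zeta\cap(x-\delta,x)}\ell_y(\zeta\setminus\{y\}).
$$
So $w_x$ exists and equals $(e^\delta-1)^{-1}$ times the conditional expectation of $W$ given $\zeta^{(x)}$. By Jensen's inequality and (4.1),
$$
\int w_x^{5/2}d\Lambda_x\le C\int_{x-\delta}^x\int\big(1+|\eta\cap(x-\delta,x)|\big)^{3/2}\ell_y(\eta)^{5/2}\,\mathcal L_y(d\eta)\,dy .
$$
This is bounded, by the Cauchy–Schwarz inequality and Condition 3.1(b)–(c). For bounded $\psi$, the resulting inequality $|\int\psi\,d\Xi_x|\le C\|\psi\|_{L^{5/3}(\Lambda_x)}$ passes to the limit. Duality then gives the case $x=\infty$.

(b) Integrability follows from $\Sigma\le(\sum_{z\in\xi} e^{z/4})^2$ and Condition 3.1(a)–(b). By Condition 3.1(c) and Hölder's inequality, $\mathcal L_x(B)\le C\mathcal L_{x+\delta}(B)^{4/5}$. Apply this to
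$$
B=\Big\{\eta:\sum_{z\in\eta,\ z>x-R}e^{(z-x)/2}\le a\Big\},
$$
and let $x\to\infty$ and then $R\to\infty$. We obtain $\mathbb P(\Sigma\le a)\le C\,\mathbb P(\Sigma\le ae^{-\delta/2})^{4/5}$. The left side is positive for large $a$, so by iteration it is positive for all $a>0$.

Finally, by (4.2), the singleton density at $y\le R$ is $e^{-y}\mathbb P(\xi\cap(-y,\infty)=\emptyset)$. This is at least $e^{-R}\mathbb P(\Sigma\le e^{-R/2})$. ∎

Write $w=w_\infty$. Let $\mathcal A$ be the set of *additive* elements of $L^2(\Lambda_\infty)$, meaning those of the form $g^\oplus$ for some real measurable $g$.

**Lemma 4.2.** *The assertions on $S$ and $\sigma$ in Theorem 3.2 hold, and*
$$
\sup_{\phi\in\mathcal A}\{2\langle w,\phi\rangle-\|\phi\|^2\}=2\sigma .\tag{4.3}
$$
*The supremum is unchanged if restricted to $\phi=g^\oplus$ with $g$ bounded.*

*Proof.* Define the finite measure $\kappa(B)=\mathbb E\sum_{z\in\xi\cap B}e^{z/2}$, so that $S=1+\hat\kappa$. Given $g$, put $f(y)=e^{-y/2}g(y)$, and extend both functions by zero to $(-\infty,0]$. For $f\in L^2$, (4.2) and the definition of $w$ give
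$$
\|g^\oplus\|^2=\int f^2+\iint f(y)f(y+z)\,\kappa(dz)\,dy,\qquad \langle w,g^\oplus\rangle=\int f\,d\kappa .\tag{4.4}
$$
The same computation applies to $\langle g_1^\oplus,g_2^\oplus\rangle$, whose symmetry shows that $\kappa$ is even. There is no atom at zero, because cycles have no ties. By (4.4), $|\int f\,d\kappa|\le\|w\|\,\|g^\oplus\|\le C\|f\|_{L^2}$. Thus $\kappa$ has an even density in $L^1\cap L^2$. It follows that $S$ is real and continuous, $S-1\in L^2$, and
$$
\|g^\oplus\|^2=\frac1{2\pi}\int S\,|\hat f|^2 .
$$

Now let $g^\oplus\in\mathcal A$ be arbitrary. By Lemma 4.1(b), $|g|_R^2:=\int_0^Re^{-y}g(y)^2dy$ is finite for each $R$. For $z<0$ we have $|g(\cdot+z)|_R\le e^{z/2}|g|_R$. On $\{\Sigma\le1/2\}$ all points of $\xi$ are negative. Apply (4.2) with $\Psi=\mathbf 1(y=\max c\le R)\,g^\oplus(c)^2$, and then the triangle inequality:
$$
\|g^\oplus\|^2\ge\mathbb E\Big[\Big|g+\sum_{z\in\xi}g(\cdot+z)\Big|_R^2;\ \Sigma\le\tfrac12\Big]\ge\tfrac14\,\mathbb P(\Sigma\le\tfrac12)\,|g|_R^2 .
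$$
Let $R\to\infty$. We conclude that $\mathcal A$ corresponds exactly to $f\in L^2(0,\infty)$, with equivalent norms. In particular, bounded $g$ give a dense subset of $\mathcal A$. Translates of elements of $L^2(0,\infty)$ are dense in $L^2(\mathbb R)$, so also $S\ge\mathbb P(\Sigma\le1/2)/4>0$. Hence $\sigma<\infty$. Since $S(0)=1+\mathbb E\Sigma$, we have $\sigma>0$ exactly when extremes cluster.

By the Wiener–Lévy and Plancherel theorems, $\ln S$ is the Fourier transform of an even real function in $L^1\cap L^2$. Let $\ell$ be its restriction to $(0,\infty)$, and put $b=\sum_{j\ge1}\ell^{*j}/j!$. Then $b\in L^1\cap L^2$ is supported on $(0,\infty)$, and $S=|1+\hat b|^2$. Equivalently, $\kappa=b+\check b+b*\check b$, where $\check b(z)=b(-z)$. Formula (4.4) becomes
$$
\|g^\oplus\|^2=\int(f+b*f)^2,\qquad \langle w,g^\oplus\rangle=\int(f+b*f)\,b .
$$
The map $f\mapsto f+b*f$ is a bijection of $L^2(0,\infty)$, whose inverse is obtained by replacing $\ell$ with $-\ell$. So the supremum in (4.3) equals $\int b^2$.

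To evaluate it, note that
$$
|\hat b|^2=S-1-\ln S-2\,\mathrm{Re}(\hat b-\hat\ell).
$$
The function $b-\ell$ is a convolution of two elements of $L^2(0,\infty)$. It is therefore continuous, vanishes at zero and has an integrable Fourier transform. Fourier inversion gives $\int(\hat b-\hat\ell)=0$, and Plancherel's theorem gives $\int b^2=2\sigma$. ∎

Let $M$ be a Poisson process on $\mathcal C$ with intensity $m\Lambda_x$. Let $N=\bigcup_{c\in M}c$ be the set of its points, without their grouping into clusters. Define
$$
I(\psi)=m^{-1/2}\Big(\sum_{c\in M}\psi(c)-m\int\psi\,d\Lambda_x\Big),\qquad G=\mathbb E[I(w_x)\mid N].\tag{4.5}
$$
Then $\mathbb EI(\psi)^2=\|\psi\|_x^2$, and $\mathbb EG^2\le C$ by Lemma 4.1.

**Lemma 4.3.** *For every $\varepsilon>0$ there is a bounded $\psi$ on $\mathcal C$ such that*
$$
\big|\,\|\psi\|^2-2\sigma\big|<\varepsilon,\qquad \limsup_{x,m\to\infty}\mathbb E(G-I(\psi))^2<\varepsilon .
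$$

*Proof.* We first show that $\limsup\mathbb EG^2\le2\sigma$. Fix any sequence along which $x,m\to\infty$ and $\mathbb EG^2$ converges.

Write $G=G(N)$ and $D_cG(N)=G(N\cup c)-G(N)$. Since $\mathbb EG=0$, the Fock space identity (Last and Penrose, 2011, Theorem 1.1) states that
$$
\mathbb EG^2=\sum_{d\ge1}\frac{m^d}{d!}\int\big(\mathbb ED_{c_1}\cdots D_{c_d}G\big)^2\,\Lambda_x(dc_1)\cdots\Lambda_x(dc_d).\tag{4.6}
$$
Put $\phi(c)=\sqrt m\,\mathbb ED_cG$. The term $d=1$ gives $\|\phi\|_x^2\le\mathbb EG^2$. The Mecke formula gives $\mathbb EG^2=\mathbb E[G\,I(w_x)]=\langle\phi,w_x\rangle_x$. Therefore
$$
\mathbb EG^2\le2\langle\phi,w_x\rangle_x-\|\phi\|_x^2 .\tag{4.7}
$$

*Asymptotic additivity.* Because $G$ depends only on $N$, adding a cluster has the same effect as adding its points as singletons. That is, $1+D_c=\prod_{y\in c}(1+D_{\{y\}})$. Hence
$$
\phi(c)=\sum_{y\in c}\phi(\{y\})+\sum_{c'\subset c,\ |c'|\ge2}\sqrt m\;\mathbb E\Big[\prod_{y\in c'}D_{\{y\}}\,G\Big].\tag{4.8}
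$$
Let $j_x$ be the singleton density of $\Lambda_x$. On sets with $r$ points, all the expectations in (4.8) exist almost everywhere with respect to $j_x^{\otimes r}$.

Restrict the integrals in (4.6) to singletons. This shows that a term of (4.8) with $|c'|=d\ge2$ has squared norm at most $d!\,m^{1-d}\,\mathbb EG^2$ in $L^2(j_x^{\otimes d})$, which tends to zero. Now $j_x\to j_\infty$ in $L^1$, and $j_\infty$ is locally bounded below. So the second sum in (4.8) tends to zero locally in Lebesgue measure, for each $r$. Since $\Lambda_\infty$ is finite and absolutely continuous,
$$
\phi(c)-\sum_{y\in c}\phi(\{y\})\to0\quad\text{in }\Lambda_\infty\text{-measure}.\tag{4.9}
$$

*Passage to the limit.* By convergence in total variation, there are sets $B_x\subset\mathcal C$ with $(\Lambda_x+\Lambda_\infty)(B_x^c)\to0$ on which $\Lambda_x=r_x\Lambda_\infty$ and $1/2\le r_x\le2$. Moreover $r_x\mathbf 1_{B_x}\to1$ in $\Lambda_\infty$-measure. The functions $\tilde\phi=\phi\mathbf 1_{B_x}$ are bounded in $L^2(\Lambda_\infty)$. Pass to a subsequence along which they converge weakly, to $\phi_\infty$ say. Then $\sqrt{r_x}\,\tilde\phi$ has the same weak limit, so
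$$
\liminf\|\phi\|_x^2\ge\|\phi_\infty\|^2 .
$$
The functions $w_xr_x\mathbf 1_{B_x}$ converge to $w$ in $L^1(\Lambda_\infty)$ and are bounded in $L^{5/2}(\Lambda_\infty)$. They therefore converge in $L^2(\Lambda_\infty)$. Also $\|w_x\mathbf 1_{B_x^c}\|_x\to0$ by Hölder's inequality. Thus $\langle\phi,w_x\rangle_x\to\langle\phi_\infty,w\rangle$.

We claim that $\phi_\infty\in\mathcal A$. Let $K_R$ consist of the sets $c\subset(0,R)$ with $|c|\le R$ at which the density of $\Lambda_\infty$ is at most $R$. By Lemma 4.1(b), the linear map
$$
(T_R\psi)(c)=\mathbf 1_{K_R}(c)\Big(\psi(c)-\sum_{y\in c}\psi(\{y\})\Big)
$$
is bounded on $L^2(\Lambda_\infty)$. The set of $y<R$ with $\{y\}\notin B_x$ has vanishing Lebesgue measure. So (4.9) implies that $T_R\tilde\phi\to0$ in measure. This sequence is bounded in $L^2$, so it also tends to zero weakly. Hence $T_R\phi_\infty=0$ for every $R$, which proves the claim. Now (4.7) and (4.3) give $\limsup\mathbb EG^2\le2\sigma$.

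*Conclusion.* For bounded $g$, the variable $I(g^\oplus)$ is a function of $N$. Therefore
$$
\mathbb E(G-I(g^\oplus))^2=\mathbb EG^2-\{2\langle w_x,g^\oplus\rangle_x-\|g^\oplus\|_x^2\}.
$$
The expression in braces converges to $2\langle w,g^\oplus\rangle-\|g^\oplus\|^2$, by convergence in total variation and the third-moment bounds on $|c|$ under $\Lambda_x$ and $\Xi_x$. Choose $g$ nearly optimal in (4.3). Then the upper limit of the left side is small. Also $g^\oplus$ is close to the projection of $w$ on $\mathcal A$, whose squared norm is $2\sigma$. Finally take $\psi=g^\oplus\mathbf 1(|c|\le R)$ with $R$ large, noting that $\|\psi-g^\oplus\|_x^2\le C(\sup|g|)^2/R$. ∎

Put $u=\ln v$. Let $N_n=\{Z_i-u:1\le i\le n,\ Z_i>u\}$. This is the image of $\mathcal Y_n$ under a map that is almost surely one-to-one, so likelihood ratios can be computed from $N_n$. We keep the symbols $P_n$ and $\Pi_n$ on this scale, where $\Pi_n$ has intensity $ke^{-x}dx$. Let $\tilde P_n$ be the law of the union of a Poisson process on $\mathcal C$ with intensity $k\Lambda_u$.

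**Lemma 4.4.** *$P_n$ is contiguous to $\tilde P_n$.*

*Proof.* Call a cycle high if it contains a value above $u$, and low otherwise. A typical cycle is high with probability $p_n\to0$, and
$$
k':=np_n/\mathbb E\tau=k\Lambda_u(\mathcal C)\to\infty .
$$
For the $j$th high cycle after $\mathcal I$, let $c_j$ be its set of excesses and $\tau_j$ its length. Let $T_j$ be the total length of the low cycles between it and the previous high cycle, or $\mathcal I$ when $j=1$. The end-point of $\mathcal I$, the variables $T_j$ and the pairs $(c_j,\tau_j)$ are all independent.

Let $J$ be the number of these high cycles completed by time $n$. By stationarity, the cycles containing $0$ and $n$ are both low with probability tending to one. In that case $N_n=c_1\cup\dots\cup c_J$. Replacing $J$ by an independent Poisson($k'$) variable gives the law $\tilde P_n$.

Since $\mathbb E\tau^2<\infty$, the number of cycles completed by time $n$ is $n/\mathbb E\tau+O_{\mathbb P}(\sqrt n)$. Bracketing $J$ between binomial variables gives $J=k'+O_{\mathbb P}(\sqrt{k'}+p_n\sqrt n)=k'+O_{\mathbb P}(\sqrt{k'})$.

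By the law of large numbers, the scaled geometric sum $p_nT_1/\mathbb E\tau$ converges to a standard exponential variable. So $T_1$ gives probability at most some fixed $q_0<1$ to every interval of length $1/p_n$. By the Kolmogorov–Rogozin inequality (Petrov, 1995, Ch. 2), $T_1+\dots+T_j$ gives every such interval probability at most $C/\sqrt j$.

Given all the other variables, the event $J=j$ confines $T_1+\dots+T_j$ to an interval of length $T_{j+1}+\tau_{j+1}$. By Wald's identity this length has mean $\mathbb E\tau/p_n$. Hence
$$
\mathbb P(J=j\mid c_1,\dots,c_j)\le C/\sqrt j .
$$
For fixed $R$ and $|j-k'|\le R\sqrt{k'}$, this is at most $C_R$ times the Poisson($k'$) probability of $j$. Summing over $j$ gives, uniformly in $B$,
$$
P_n(B)\le C_R\tilde P_n(B)+\mathbb P(|J-k'|>R\sqrt{k'})+o(1).
$$
Letting $n\to\infty$ and then $R\to\infty$ proves contiguity. ∎

The last lemma adapts the change of variable and the truncation in Padoan and Rizzelli (2023, Section 4). We give the proof because we need all $\gamma$ and $\rho$, and a different scale when $\gamma<0$.

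**Lemma 4.5.** *Assume Condition 2.1. Put $\chi(y)=(U(ve^y)-t)/s(t)$ and $\Delta(y)=\ln\{l_t(\chi(y))/h_\gamma(\chi(y))\}$. For large $v$, we have $|\Delta(y)|\le C|A(v)|e^{y/8}$ for all $y>0$. Moreover $\mathscr K(l_t;h_\gamma)=O(A(v)^2)$.*

*Proof.* Let $\Omega(y)=\int_0^yA(ve^r)\,dr$, and fix a small $\varepsilon>0$. Since $A\to0$, Potter's bounds give, for large $v$ and all $y,r\ge0$,
$$
|\Omega(y+r)-\Omega(y)|\le\min\{\varepsilon r,\ C|A(v)|e^{\varepsilon(y+r)}\}.\tag{4.10}
$$
By the definition of $A$, $\chi'(y)=e^{\gamma y+\Omega(y)}\,vU'(v)/s(t)$. Put $\vartheta(y)=-\ln(1-H_\gamma(\chi(y)))$. Then $h_\gamma(\chi)=e^{-(1+\gamma)\vartheta}$ and $l_t(\chi)=e^{-y}/\chi'$, so
$$
\Delta(y)=(1+\gamma)(\vartheta(y)-y)-\Omega(y)+\ln\frac{s(t)}{vU'(v)} .
$$
The last term vanishes for $\gamma\ge0$. We bound $\vartheta(y)-y$ in three cases.

- If $\gamma>0$, then $e^{\gamma\vartheta(y)}=1+\gamma\int_0^ye^{\gamma r+\Omega(r)}dr$. Hence $|\vartheta(y)-y|\le\gamma^{-1}\sup_{r\le y}|\Omega(r)|$.
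- If $\gamma=0$, then $\vartheta(y)=\int_0^ye^{\Omega(r)}dr$. Hence $|\vartheta(y)-y|\le C|A(v)|e^{2\varepsilon y}$.
- If $\gamma<0$, put $K(y)=\ln\big(|\gamma|\int_0^\infty e^{\gamma r+\Omega(y+r)-\Omega(y)}dr\big)$. For $2\varepsilon<|\gamma|$, (4.10) gives $|K(y)|\le C|A(v)|e^{\varepsilon y}$. Here $s(t)=vU'(v)e^{K(0)}$ and $\gamma(\vartheta(y)-y)=\Omega(y)+K(y)-K(0)$.

In every case $|\vartheta(y)-y|+|\Delta(y)|\le C|A(v)|e^{y/8}$.

Take $y_1=-4\ln|A(v)|$. Since $\int_0^{y_1}e^{-y-\Delta(y)}dy=1-e^{-\vartheta(y_1)}$,
$$
\mathscr K(l_t;h_\gamma)=\int_0^{y_1}e^{-y}(\Delta+e^{-\Delta}-1)\,dy+\int_{y_1}^\infty e^{-y}\Delta\,dy+e^{-\vartheta(y_1)}-e^{-y_1}.
$$
On $(0,y_1]$, both $\Delta$ and $\vartheta(y)-y$ tend to zero uniformly. Each term on the right is therefore $O(A(v)^2)$. ∎

### 4.3 Proof of Theorem 3.2

The assertions on $S$ and $\sigma$ are in Lemma 4.2. We first work under $\tilde P_n$.

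Let $M$ be Poisson with intensity $k\Lambda_u$, and let $N$ be its union. For $x>0$, the nonempty sets $c^{(x)}$, $c\in M$, form a Poisson process with intensity $m_x\Lambda_{u+x}$, where $m_x=ke^{-x}$. Its union is $N^{(x)}$. Let $I_x$ and $G_x$ be the quantities (4.5) for this process.

*The conditional intensity.* Let $\Psi\ge0$ and take $\xi_{u+x}$ independent of $N$. The Mecke formula and (4.2) give the first equality below. The Mecke formula and $\Xi_{u+x}=w_{u+x}\Lambda_{u+x}$ give the second:
$$
\begin{aligned}
\mathbb E\sum_{x\in N}\Psi(x,N^{(x)})&=\int_0^\infty m_x\,\mathbb E\Psi\big(x,N^{(x)}\cup(\xi_{u+x})_+\big)\,dx\\
&=\int_0^\infty m_x\,\mathbb E\big[\Psi(x,N^{(x)})\{1+m_x^{-1/2}I_x(w_{u+x})\}\big]\,dx .
\end{aligned}
$$
Read $N$ in decreasing order of $x$, so that $N^{(x)}$ is the strict past. The identity says that the conditional intensity of $N$ is $m_x\lambda_x$, where
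$$
\lambda_x=1+G_x/\sqrt{m_x}.
$$
A predictable version is obtained by taking the Radon–Nikodym derivative jointly in $(x,N^{(x)})$. The likelihood formula for finite point processes (Daley and Vere-Jones, 2003, Proposition 7.2.III), applied with time $e^{-x}\in(0,1)$, gives
$$
\ln\frac{d\tilde P_n}{d\Pi_n}=\sum_{x\in N}\ln\lambda_x-\int_0^\infty m_x(\lambda_x-1)\,dx .\tag{4.11}
$$

*Reduction to the compensator.* We have $\mathbb EG_x^2\le C$ and $\lambda|\ln\lambda|\le C(1+|\lambda-1|^{3/2})$. So the contribution of $x>\ln k$ to (4.11) has mean absolute value at most
$$
C\int_{\ln k}^\infty\big(m_x+m_x^{1/4}+m_x^{1/2}\big)\,dx\le C .
$$
With $\Phi(\lambda)=\lambda\ln\lambda-\lambda+1$, the rest of (4.11) is
$$
\int_0^{\ln k}\ln\lambda_x\,\{N(dx)-m_x\lambda_x\,dx\}+\int_0^{\ln k}m_x\Phi(\lambda_x)\,dx .\tag{4.12}
$$
The first term is a martingale integral. Since $\lambda\ln^2\lambda\le(\lambda-1)^2$, its variance is at most $\int_0^{\ln k}\mathbb EG_x^2\,dx\le C\ln k$. It is therefore $o_{\mathbb P}(\ln k)$.

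*Law of large numbers.* Fix $\varepsilon\in(0,1)$, take $\psi$ from Lemma 4.3, and put $V_x=I_x(\psi)$. Below, $C_\psi$ depends on $\psi$, while $C$ does not. For $m_x\ge1$ we have $\mathbb EV_x^4\le C_\psi$. Taylor's formula and $0\le\Phi(\lambda)\le(\lambda-1)^2$ give
$$
\big|m_x\Phi(\lambda_x)-\tfrac12G_x^2\big|\le CG_x^2\min\big(1,|G_x|m_x^{-1/2}\big)\le C(G_x-V_x)^2+C|V_x|^3m_x^{-1/2}.
$$
By Lemma 4.3 and the Cauchy–Schwarz inequality, there is $R$ such that, for large $n$,
$$
\mathbb E\big|m_x\Phi(\lambda_x)-\tfrac12V_x^2\big|\le C\sqrt\varepsilon,\qquad 0<x\le\ln k-R .\tag{4.13}
$$
On the remaining interval of length $R$, the left side is at most $C_\psi$.

Next, $\mathbb EV_x^2=\|\psi\|_{u+x}^2\to\|\psi\|^2$ uniformly in $x$. Let $x\le x'\le\ln k$. Only clusters reaching above $x'$ contribute to both $V_x$ and $V_{x'}$, and their mean number is at most $m_{x'}$. Hence
$$
|\mathrm{Cov}(V_x,V_{x'})|\le C_\psi\sqrt{m_{x'}/m_x},\qquad |\mathrm{cum}(V_x,V_x,V_{x'},V_{x'})|\le C_\psi/m_x .
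$$
Since $1/m_x\le e^{-(x'-x)}$, this gives $|\mathrm{Cov}(V_x^2,V_{x'}^2)|\le C_\psi e^{-(x'-x)}$. By Chebyshev's inequality, $(\ln k)^{-1}\int_0^{\ln k}V_x^2\,dx\to\|\psi\|^2$ in probability. Combining this with (4.12) and (4.13), and letting $\varepsilon\to0$, yields
$$
\ln\frac{d\tilde P_n}{d\Pi_n}=\sigma\ln k+o_{\mathbb P}(\ln k)\qquad\text{under }\tilde P_n .\tag{4.14}
$$

*Return to the time series.* By Lemma 4.4, (4.14) also holds under $P_n$. Under $P_n$, the variable $\ln(dP_n/d\tilde P_n)$ is bounded above in probability by contiguity. It is bounded below in probability because $P_n(dP_n/d\tilde P_n\le a)\le a$. This proves (a).

For (b), the intensities of $\Pi_n$ and $Q_n$ have the same mass, so $\ln(d\Pi_n/dQ_n)=\sum_{y\in N}\Delta(y)$. Under $\tilde P_n$ this sum has mean $k\mathscr K(l_t;h_\gamma)$. Its variance is $k\|\Delta^\oplus\|_u^2$, which is at most $CkA(v)^2$ by Lemmas 4.1 and 4.5. So the sum equals $k\mathscr K(l_t;h_\gamma)+O_{\mathbb P}(\sqrt k|A(v)|)$ under $\tilde P_n$, and hence under $P_n$. Adding (a) completes the proof. ∎

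### 4.4 Proof of Corollaries 3.3 and 3.4

Let $L_n=dP_n/dQ_n$. By Theorem 3.2, $\ln L_n/\ln k\to\sigma$ in $P_n$-probability. Corollary 3.3(a) follows from
$$
P_n(B_n)\le k^{\sigma+\varepsilon/2}Q_n(B_n)+P_n(L_n>k^{\sigma+\varepsilon/2}).
$$
For (b), take $B_n=\{L_n\ge k^{\sigma-\varepsilon}\}$ and apply Markov's inequality under $Q_n$.

For Corollary 3.4, use the threshold $t'$, which has $2k$ expected exceedances. The bias assumption of Corollary 3.3 holds at $t'$ by regular variation of $|A|$. Under $Q_n$, the probability of at most $k$ points is exponentially small in $k$.

Condition on there being more than $k$ points and on the value $y$ of the $(k+1)$th largest. By threshold stability of the GP law, the $k$ larger points, reduced by $y$ and divided by $1+\gamma y$, form an ordered sample from $H_\gamma$. In terms of the observations, $s(t')(1+\gamma y)=\hat s$. Corollary 3.3(a) now gives the result. ∎

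### 4.5 Proof of Proposition 3.5

The Kullback–Leibler divergence of $\Pi_n$ from $Q_n$ is $k\mathscr K(l_t;h_\gamma)=O(1)$, so $\Pi_n$ is contiguous to $Q_n$. By Lemma 4.4 it remains to compare the censored data under $\tilde P_n$ and $\Pi_n$. On the exponential scale, censoring takes place at a bounded level $R_n$.

The number $J$ of points above $R_n$ has the same mean $m\asymp k$ under both laws. Under $\tilde P_n$ it has variance $O(m)$. It also contains an independent Poisson summand with mean of order $m$, coming from clusters with exactly one point above $R_n$. Thus $\tilde P_n(J=j)\le Cm^{-1/2}$ for all $j$, and the likelihood ratio of $J$ is $O_{\mathbb P}(1)$.

Under $\Pi_n$ the points below $R_n$ are independent of those above. By the likelihood formula, the conditional divergence of the lower points given the upper ones has mean
$$
\int_0^{R_n}m_x\,\mathbb E\Phi(\lambda_x)\,dx\le CR_n .
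$$
By convexity, the same bound holds when we condition only on $J$. So the likelihood ratio of the censored data is $O_{\mathbb P}(1)$ under $\tilde P_n$, which implies contiguity. ∎

### 4.6 Proof of Proposition 3.6

Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $Z_0=x$. We may assume $x_0>2$.

*Drift.* By (ii), $p^*(x,x+z)\to\varphi^*(z)=e^{-z}\varphi(-z)$. Fatou's lemma gives $\int\varphi\le1$ and $\int e^z\varphi=\int\varphi^*\le1$. The strict form of Hölder's inequality then gives $\int e^{7z/8}\varphi<1$, and likewise for $\varphi^*$.

By (i), both $p(x,x+z)$ and $p^*(x,x+z)$ are at most $C\min(1,e^{-z})$ for $x\ge x_0$. Also $\mathbb E_xe^{7Z_{\pm1}/8}$ is bounded for bounded $x$. Dominated convergence gives $\mathbb E_xe^{7Z_{\pm1}/8}\le re^{7x/8}+C$ for some $r<1$ and all $x>0$. Iterating,
$$
\mathbb E_xe^{7Z_i/8}\le r^{|i|}e^{7x/8}+C,\qquad i\in\mathbb Z .\tag{4.15}
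$$

*Regeneration.* Let $p_0>0$ be a lower bound for $p$ on $[1,2]^2$. Given the path, end a cycle at each $i$ with $Z_i,Z_{i+1}\in[1,2]$, independently with probability $p_0/p(Z_i,Z_{i+1})$. This is Nummelin's splitting. The cycles are i.i.d., start uniformly on $[1,2]$ and have densities. For a geometrically ergodic chain their length has an exponential moment (Hobert et al., 2002, Lemma 2). Increasing $r$ if necessary, we have $\mathbb P(i\in\mathcal I)\le Cr^{|i|}$.

*Parts (c) and (b) of Condition 3.1.* For $x\ge x_0$, the joint law of $(Z_i)_{i\ne0}$ and the cycle ends under $\mathbb P_x$ depends on $x$ only through the factor $p(x,Z_1)p^*(x,Z_{-1})$. So (iii) gives the bound in (c) for this joint law. Jensen's inequality then gives it for $\mathcal L_x$.

By Hölder's inequality, $\mathbb P_x(i\in\mathcal I)^{5/4}\le C\,\mathbb P_{x'}(i\in\mathcal I)$ for $x'\in(x,x+\delta)$. Integrating against $e^{-x'}dx'$ gives $\mathbb P_x(i\in\mathcal I)\le C(e^xr^{|i|})^{4/5}$. By (4.15) and Hölder's inequality again,
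$$
\mathbb E_x\big[e^{3(Z_i-x)/4};\,i\in\mathcal I\big]\le\big(r^{|i|}+Ce^{-7x/8}\big)^{6/7}\,\mathbb P_x(i\in\mathcal I)^{1/7}\le Cr_1^{|i|}\tag{4.16}
$$
for some $r_1<1$. Indeed, the second factor decays geometrically when $e^x\le r^{-|i|/2}$, and the first does otherwise. Minkowski's inequality now gives (b).

*Part (a).* Let $(W_i)$ be the two-sided random walk with $W_0=0$, forward increment density $\varphi$ and backward increment density $\varphi^*$. Any missing mass is placed at $-\infty$. Let $\xi$ be the set of finite values $W_i$, $i\ne0$.

Fix $R<R'$ and an integer $T$. By (4.16), indices $|i|>T$ contribute to $\xi_x\cap(-R,\infty)$ with probability at most $Ce^{3R/4}r_1^T$.

Run $Z_i-x$ for $T$ steps in each direction, killing it on first falling below $-R'$. By (ii) and the bound $C\min(1,e^{-z})$, the killed path converges in total variation to the killed walk. For large $x$, all surviving indices belong to $\mathcal I$. By (4.15) and the strong Markov property, the probability of returning above $-R$ within $T$ steps after killing is at most
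$$
2Te^{7R/8}\big(e^{-7R'/8}+Ce^{-7x/8}\big).
$$
The walk satisfies analogous bounds. Letting $x$, $R'$ and $T$ tend to infinity, in this order, proves (a).

Finally, $\mathbb Ee^{(1/2+\mathrm i\omega)W_j}$ equals $\mu(\omega)^j$ for $j>0$ and $\overline{\mu(\omega)}^{\,|j|}$ for $j<0$, and $|\mu(\omega)|\le\mu(0)<1$. Summing the two geometric series gives the formula for $S$. ∎

### 4.7 Verification of the examples

*Example 3.7.* Geometric ergodicity is Theorem 2.1 of Chen et al. (2009). Put $a=-\ln(1-e^{-x})$, $b=-\ln(1-e^{-y})$ and $V=(a^{1/\alpha}+b^{1/\alpha})^\alpha$. Then
$$
q(x,y)=e^{a+b-V}(ab)^{1/\alpha-1}V^{1-2/\alpha}(V+1/\alpha-1),
$$
which is symmetric. For $x\ge\max(y,x_0)$ we have $q\le C(1+1/V)\le Ce^y$, which is (i). The derivative $\partial_x\ln q$ is bounded for $x\ge x_0$, uniformly in $y$, which gives (iii). Assumption (ii) holds with
$$
\varphi(z)=(1/\alpha-1)\,e^{-z/\alpha}(1+e^{-z/\alpha})^{\alpha-2}.
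$$
Taking $e^{-z/\alpha}$ as the variable of integration turns $\mu$ into a beta integral with the stated value.

*Example 3.8.* Bounded sets are small and $\mathbb E(X_1\mid X_0)=\beta_0+\beta_1X_0$, so the chain is geometrically ergodic. The chain $Y_i=\ln X_i$ has transition density $\varphi_0(y'-a(y))$, where
$$
a(y)=\ln(\beta_0+\beta_1e^y),\qquad \varphi_0(z)=(2\pi)^{-1/2}\exp(z/2-e^z/2).
$$
By the Kesten–Goldie theorem (Goldie, 1991), $\mathbb P(Y_0>y)\sim c_0e^{-\nu y}$ for some $c_0>0$. The stationary density of $Y_0$ is
$$
f_Y(y)=\mathbb E\varphi_0(y-a(Y_0))=-\int\varphi_0'(z)\,\mathbb P(a(Y_0)>y-z)\,dz .
$$
By dominated convergence, $f_Y(y)\sim\nu c_0e^{-\nu y}$. Thus the map from $Y_i$ to $Z_i$ is $\nu y-\ln c_0+o(1)$, and its derivative tends to $\nu$.

In these coordinates $q=\varphi_0(y'-a(y))/f_Y(y')$. This gives (ii), with $\varphi$ the density of $\nu\ln(\beta_1\varepsilon_0^2)$, and hence the stated $\mu$.

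For $y'\ge0$, (i) follows from $\varphi_0(z)\le C\min(1,e^{-\nu z})$. For $y'<0$, we have $\varphi_0(y'-a(y))\le Ce^{y'/2}\le Cf_Y(y')$, so $q$ is bounded.

For $|h|\le\ln(9/8)$ we have $\varphi_0(z)^5\varphi_0(z+h)^{-4}\le C\varphi_0(z-\ln2)$. Since $a$ is 1-Lipschitz, this gives (iii) for $p$. It also bounds the integral in (iii) for $p^*$ by $Cf_Y(y-\ln2)f_Y(y+h)^4f_Y(y)^{-5}$, which is bounded for large $y$. ∎
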